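# Relating Empirical Leverage Scores and Density, Down to Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Sobolev-type kernels on $\mathbb R^d$, population leverage scores are asymptotically a power of the density. This description breaks down when the sample size is comparable to the effective dimension, and in particular for kernel interpolation. We show that in this regime the rescaled empirical Christoffel function converges to that of a Poisson process. This gives exact learning curves in fixed dimension. For $d\ge3$, the excess risk of interpolation converges to a multiple of the noise variance that does not depend on the density. We then compare these limits with the closed formulas predicted by Gaussian equivalence. The prediction is not exact in any dimension, but its error is exponentially small in $d$. For interpolation with Matérn kernels, its relative mean square error is $(16/27)^{d/2+o(d)}$, a rate set by the sharp Hausdorff–Young inequality.

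## 1 Introduction

In kernel ridge regression with $n$ points, Gram matrix $K$ and regularization $\lambda$, the leverage scores are the diagonal entries $\ell_i$ of $K(K+n\lambda I)^{-1}$. They govern subsampling and low rank approximation [1, 2]. Pauwels, Bach and Vert [17] related their population counterpart to the density $p$ through the regularized Christoffel function $C_\lambda$. For a kernel of Sobolev order $s>d/2$, and $\alpha=d/(2s)$, they proved
$$C_\lambda(z)\sim q_0^{-1}\lambda^{\alpha}p(z)^{1-\alpha}\qquad(\lambda\to0).\tag{1}$$

In practice only the plug-in estimate $\hat C_\lambda$ is available. It is shown in [17] to be accurate when $\lambda^2n^{1/2}$ is large and to overfit when $\lambda$ is very small, and the trade-off between $n$ and $\lambda$ is left open. The intermediate regime matters because every observation then has leverage of order one. At its far end lie noiseless kriging and minimum norm interpolation.

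We describe the whole range. Formula (1) holds for $\hat C_\lambda$ if and only if $n\lambda^\alpha\to\infty$, and below this threshold the limit is random. Our main result is that this random limit is exponentially close in $d$ to a deterministic value. The leverage $\ell$ of an observation at $z$ is approximately the solution of
$$\frac{\ell}{(1-\ell)^{\alpha}}=\frac{q_0}{n\lambda^{\alpha}p(z)^{1-\alpha}},\tag{2}$$
of which (1) is the linearization at $\ell=0$. This has three consequences.

(i) The Gaussian process learning curve, the degrees of freedom and the information gain have exact asymptotics in fixed dimension.

(ii) For the Laplace kernel and $d\ge2$, interpolating labels with noise variance $\sigma^2$ gives an excess risk that converges to $N_0\sigma^2$. The constant $N_0$ depends only on $d$, and $N_0=d^{-1}\big(1+O((16/27)^{d/4})\big)$.

(iii) The replica formulas for kernel regression get rigorous error bounds in a regime where they are not asymptotically exact.

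**Organization of the paper.** Section 2 introduces the empirical and Poisson Christoffel functions and discusses earlier work. Section 3 states the results and Section 4 gives examples. Appendix A collects properties of the Poisson model, Appendix B contains the proofs, and Appendix C states the results that we quote.

**Notations.** We write $\hat f(\omega)=\int f(x)e^{-i\omega^\top x}dx$ and $d\bar\omega=(2\pi)^{-d}d\omega$. Throughout,
$$\nu=s-\frac d2,\qquad \theta=\frac{2\nu}{d},\qquad \alpha=\frac{d}{2s}=\frac1{1+\theta},\qquad \beta=\sqrt{16/27}\approx0.77 .$$
The letters $c,C$ denote positive constants that may change from line to line.

## 2 Empirical Christoffel function

### 2.1 Definition

Let $k$ be a kernel with RKHS $\mathcal H$, and let $x_1,\dots,x_n$ be i.i.d. with density $p$. Put $k_z=(k(z,x_i))_i$. For $\lambda\ge0$, define the weights and the posterior variance
$$w(z)=(K+n\lambda I)^{-1}k_z,\qquad v_n(z)=k(z,z)-k_z^\top w(z).$$
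For $\lambda>0$, the plug-in Christoffel function is
$$\hat C_\lambda(z)=\min_{f(z)=1}\ \frac1n\sum_if(x_i)^2+\lambda\|f\|_{\mathcal H}^2=\frac{\lambda}{v_n(z)}.$$
If $v_{-i}$ is computed without $x_i$, keeping the same value of $n\lambda$, then $\ell_i=v_{-i}(x_i)/(n\lambda+v_{-i}(x_i))$.

The integral $\int v_np$ is the Bayes risk of Gaussian process regression with noise variance $n\lambda$. The ridge estimator is $\hat f(z)=w(z)^\top y$, so label noise of variance $\sigma^2$ contributes $\sigma^2\int\|w\|^2p$ to its risk.

### 2.2 Relation with earlier work

Chen and Yang [9] approximate empirical leverage scores by a formula with the scaling of (1), when the regularization is large enough. Error rates for Matérn regression and for Sobolev approximation from random points are known up to constants; see, for example, [12, 20]. Interpolation of noisy labels is known to be inconsistent in fixed dimension [8, 19].

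Precise constants are usually predicted by replica calculations, or by treating the features as Gaussian [7, 15, 21]. For a uniform density on a set of unit volume, put $\tau=n^{1+\theta}\lambda$. By Weyl's law, the prediction for $n^\theta v_n$ is the positive solution $\bar V_\tau$ of
$$\bar V_\tau=q_0(\tau+\bar V_\tau)^{1-\alpha}.\tag{3}$$
The predictions for $\int\|w\|^2p$ and for $n^{-1}\log\det(I+K/(n\lambda))$ are
$$\bar N_\tau=\frac{\theta\bar V_\tau}{(1+\theta)\tau+\bar V_\tau}\qquad\text{and}\qquad\Psi(\bar V_\tau/\tau),\quad\text{where }\Psi(x)=\log(1+x)+\frac{\theta x}{1+x}.$$
The value $\bar N_0=\theta$ is the "tempered overfitting" prediction of Mallinar et al. [14].

Rigorous versions of such formulas [10, 16] assume concentration of the features, and risk bounds under other assumptions are given in [4]. To our knowledge, the true limits in fixed dimension $d\ge2$, and their distance to (3), were not known.

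### 2.3 The Poisson Christoffel function

Let $A$ be even, continuous, homogeneous of degree $2s$ and positive away from the origin. Set $q_0=\int(1+A)^{-1}d\bar\omega$. Let $\Pi$ be a Poisson process on $\mathbb R^d$ with unit intensity. For $\tau\ge0$, define
$$V_\tau=\sup_f\ 2f(0)-\int A|\hat f|^2d\bar\omega-\frac1\tau\sum_{y\in\Pi}f(y)^2 .\tag{4}$$
The supremum is over compactly supported $f\in H^s(\mathbb R^d)$. When $\tau=0$, the last term stands for the constraint $f|_\Pi=0$.

Let $G_\tau$ be the maximizer in the completed space (Appendix A.1), and put
$$N_\tau=\mathbb E\,\frac{\int G_\tau(x)^2dx}{(\tau+V_\tau)^2}.$$

## 3 Relating empirical Christoffel functions to density

### 3.1 Assumptions

**Assumption 1.** We have $k(x,y)=q(x-y)$, where $\hat q$ is even, continuous and positive, and $A(\omega)\hat q(\omega)\to1$ as $|\omega|\to\infty$.

This covers all Matérn kernels, with $\nu$ the usual smoothness, and the class $\hat q=P^{-\gamma}$ of [17].

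**Assumption 2.** The density $p$ vanishes outside a bounded open set $\Omega$, and lies between two positive constants on $\Omega$. There are $c,r_0>0$ such that $\Omega\cap B(x,r)$ contains a ball of radius $cr$ whenever $x\in\Omega$ and $r\le r_0$.

Bounded Lipschitz domains satisfy the last condition.

### 3.2 Main results

We let $n\to\infty$ and $\lambda=\lambda_n\to0$, with $\lambda_n=0$ allowed. Passing to a subsequence, we may assume that $n^{1+\theta}\lambda_n\to t\in[0,\infty]$. Put $\tau(z)=t\,p(z)^\theta$.

**Theorem 1.** *Let Assumption 1 hold, and let $z$ be a Lebesgue point of $p$ with $p(z)>0$.*

*(i) If $t<\infty$, then $(np(z))^\theta v_n(z)$ converges in law to $V_{\tau(z)}$, which is not almost surely constant.*

*(ii) For $\lambda_n>0$, the ratio $\hat C_\lambda(z)/(q_0^{-1}\lambda^\alpha p(z)^{1-\alpha})$ tends to $1$ in probability if and only if $n\lambda^\alpha\to\infty$.*

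**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $t<\infty$. Then, with convergence in $L^1$:*

*(i) $\;n^\theta\int v_np\to\int p(z)^{1-\theta}\,\mathbb EV_{\tau(z)}\,dz$.*

*(ii) If $t>0$, then*
$$\frac1n\sum_i\ell_i\to\int p(z)\,\mathbb E\frac{V_{\tau(z)}}{\tau(z)+V_{\tau(z)}}\,dz,\qquad \frac1n\,\mathbb E\log\det\Big(I+\frac K{n\lambda}\Big)\to\int p(z)\,\mathbb E\Psi\Big(\frac{V_{\tau(z)}}{\tau(z)}\Big)dz .$$

*(iii) If $t>0$ or $d>2\min(\nu,1)$, then $\int\|w\|^2p\to\int p(z)N_{\tau(z)}\,dz<\infty$.*

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $d>2\min(\nu,1)$. Let $y_i=f^*(x_i)+\xi_i$, where $f^*\in\mathcal H$ and the $\xi_i$ are independent centered noises of variance $\sigma^2$, independent of the design. Then the minimum norm interpolant satisfies*
$$\int\mathbb E_\xi(\hat f-f^*)^2p\longrightarrow N_0\sigma^2\quad\text{in }L^1 .$$
*The constant $N_0$ does not depend on $p$ or on $\Omega$.*

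This follows from Theorem 2, since the squared bias at $z$ is at most $\|f^*\|_{\mathcal H}^2v_n(z)$.

**Proof sketch.** After rescaling, the sample near $z$ coincides with a Poisson process, as in the weak laws of Penrose and Yukich [18]. The functionals here depend on the whole sample. The variational formulation shows that optimizers are close in energy to compactly supported functions. Uniform integrability comes from a weighted sampling inequality and the symmetry of the posterior covariance.

### 3.3 An explicit formula

We now compare the true limits with the predictions of Section 2.2. Equation (2) is (3) written in terms of $\ell=\bar V_\tau/(\tau+\bar V_\tau)$, with $\tau=n^{1+\theta}\lambda\,p(z)^\theta$.

**Theorem 3.**

*(i) For all $d$, $s$, $A$ and $\tau>0$, we have $\mathbb E\Psi(V_\tau/\tau)<\Psi(\bar V_\tau/\tau)$. The predicted information gain is therefore never exact.*

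*(ii) Suppose that $\theta\le1/4$. There is an absolute constant $C$ such that, for all $A$ and all $\tau\ge0$,*
$$\Big|\frac{\mathbb EV_\tau}{\bar V_\tau}-1\Big|+\mathbb E\Big(\frac{V_\tau}{\bar V_\tau}-1\Big)^2\le C\theta\beta^{\alpha d},\qquad \Big|\frac{N_\tau}{\bar N_\tau}-1\Big|\le C\big(\theta\beta^{\alpha d}\big)^{1/2}.$$
*Moreover, with $\kappa=10\,\theta^2\beta^d$,*
$$(1+\theta)\log(1-\kappa)\le\mathbb E\log(V_0/\bar V_0)\le0 .\tag{5}$$

*(iii) For Matérn kernels with fixed $\nu$, as $d\to\infty$,*
$$\mathbb E(V_0/\bar V_0-1)^2=(16/27)^{d/2+o(d)} .$$

Note that $\alpha d\ge d-2\nu$, so the first bound in (ii) has the exponential rate shown to be optimal in (iii).

**Proof sketch.** The Poincaré inequality bounds the variance of $V_\tau$ in terms of the $L^4$ norm of the random function $G_\tau$. Beckner's inequality [5] bounds this norm by the energy and the $L^2$ norm, and gains a factor $\beta^d$. Scale invariance controls the $L^2$ norm. We then gradually replace the Poisson observations by observations spread according to Lebesgue measure, for which (1) is exact. The path is chosen as in the adaptive interpolation method of Barbier and Macris [3].

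## 4 Illustration

**The Laplace kernel in dimension one.** Here $A=\omega^2/2$. If $l,l'$ are the distances from $0$ to its two neighbors in $\Pi$, then $G_0$ is a tent function of height $V_0=2ll'/(l+l')$. Hence $\mathbb EV_0=2/3$ and $N_0=2/3$. The predictions are $\bar V_0=1/2$ and $\bar N_0=1$.

**The Laplace kernel in higher dimension.** By (5), the geometric mean of $V_0$ equals $\bar V_0=q_0^{1+1/d}$ up to the following relative errors.

| $d$ | 10 | 20 | 50 |
|---|---|---|---|
| proved bound | $8.1\cdot10^{-3}$ | $1.5\cdot10^{-4}$ | $10^{-8}$ |

**Smooth kernels in low dimension.** Here the prediction $\bar N_0=\theta$ fails qualitatively, so some restriction on $d$ is needed in Corollary 1.

**Proposition 1.** *If $d=1$ and $\nu\ge3/4$, or $d=2$ and $\nu>1$, then $N_0=\infty$. Under Assumptions 1 and 2 with $\lambda=0$, we then have $\int\|w\|^2p\to\infty$ in probability.*

## 5 Conclusion and future work

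The relation between leverage and density persists down to interpolation, provided Lebesgue measure is replaced by a Poisson process. Its deterministic approximation (2) is exponentially accurate in the dimension.

Our limits are taken as $n\to\infty$ for fixed $d$, and we give no rate in $n$. Convergence of the interpolation risk is not proved for $d=1$ with $1/2\le\nu<3/4$, nor for $d=2$ with $\nu=1$. We do not know whether the rate for $N_\tau$ in Theorem 3 is optimal.

## A Properties of the Poisson model

### A.1 Construction and continuity

Let $\dot{\mathcal H}$ be the homogeneous Sobolev space of real functions
$$f(x)=P(x)+\int\Big(e^{i\omega^\top x}-\mathbf 1_{|\omega|\le1}\sum_{0\le j\le\nu}\frac{(i\omega^\top x)^j}{j!}\Big)\hat f(\omega)\,d\bar\omega,\qquad [f]^2:=\int A|\hat f|^2d\bar\omega<\infty,$$
where $P$ is a polynomial of degree at most $\nu$. Here $\hat f$ is the Fourier transform of $f$ away from the origin. This space contains $H^s$ and is invariant under translations and dilations. We have $[f(R\,\cdot)]=R^\nu[f]$, and $\|f-P\|_{H^s(B)}\le C_B[f]$ on every ball $B$.

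We enlarge the model (4). Let $\Pi$ have intensity $\rho\ge0$, let $a\ge0$ with $\rho+a>0$, and set
$$\mathfrak m=a\,dx+\tau^{-1}\sum_{y\in\Pi}\delta_y,\qquad\mathcal E(f)=[f]^2+\int f^2d\mathfrak m .$$
If $\rho>0$, then $\Pi$ almost surely contains a unisolvent set for the polynomials of degree at most $\nu$. In all cases, therefore, $\mathcal E$ controls $P$, and the functions of finite energy form an RKHS.

Denote its kernel by $G(x,y)$, and write
$$V(y)=G(y,y),\qquad X(y)=\tau+V(y),\qquad \gamma_y=\frac{G(0,y)^2}{X(0)X(y)}\in[0,1],\qquad S=\int G(0,y)^2dy .$$
Without an argument, $V$ and $X$ are evaluated at $0$. Thus $V=\max_f\,(2f(0)-\mathcal E(f))$. The maximizer is $G(\cdot,0)$, and its energy is $V$.

**Lemma 1.** *The following holds almost surely.*

*(i) Compactly supported functions are dense for $\mathcal E$.*

*(ii) Let $\mathcal E_n(f)=\int A_n|\hat f|^2d\bar\omega+\int f^2d\mathfrak m_n$ be squared RKHS norms on the finite energy elements of $H^s$ or of $\dot{\mathcal H}$, with kernels $G_n$. Suppose that $A_n\to A$ pointwise and $cA\le A_n\le C(1+A)$. Suppose also that one of the following holds:*

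- *$\tau>0$ and $\mathfrak m_n\to\mathfrak m$ vaguely;*
- *$a=\tau=0$ and $\mathfrak m_n=\tau_n^{-1}\sum_{y\in\Pi_n}\delta_y$, where $\tau_n\to0$ and $\Pi_n=\Pi$ on each ball for large $n$.*

*Then $G_n(\cdot,0)\to G(\cdot,0)$ locally uniformly. Moreover, $\mathcal E_n(G_n(\cdot,0)-f)\to\mathcal E(G(\cdot,0)-f)$ for every compactly supported $f$ of finite energy.*

**Proof.** (i) Let $\zeta$ be a smooth cutoff equal to $1$ near $0$, and put $f_R=\zeta(\cdot/R)f$. We claim that $[f_R]$ stays bounded as $R\to\infty$.

If $a>0$, then $f\in H^s$ and the claim is clear. Otherwise, for all large $R$, the set $\Pi/R$ contains a small perturbation of a fixed unisolvent set, and $f$ is bounded on $\Pi$. The polynomial part of $f(R\,\cdot)$ is therefore $O(R^\nu[f]+1)$ on the support of $\zeta$. This gives $[f_R]\le C([f]+R^{-\nu})$.

Thus $f_R$ is bounded in the RKHS and converges pointwise, hence weakly, to $f$. A weakly dense subspace is dense.

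(ii) For compactly supported $f$ of finite energy, we have $\mathcal E_n(f)\to\mathcal E(f)$. By (i), $\liminf G_n(0,0)\ge V$.

For large $n$, the form $\mathcal E_n$ controls both $[\,\cdot\,]$ and the polynomial part, uniformly in $n$. Hence $G_n(\cdot,0)$ is bounded in $H^s$ on each ball. Let $g$ be its locally uniform limit along a subsequence. Weak compactness of $\sqrt{A_n}\,\widehat{G_n(\cdot,0)}$ in $L^2$, together with the convergence of $\mathfrak m_n$, gives $g\in\dot{\mathcal H}$ and $\mathcal E(g)\le\liminf\mathcal E_n(G_n(\cdot,0))$.

Since $G_n(0,0)=2G_n(0,0)-\mathcal E_n(G_n(\cdot,0))$, along this subsequence
$$\limsup G_n(0,0)\le2g(0)-\mathcal E(g)\le V .$$
So $g$ is the maximizer $G(\cdot,0)$. The last claim follows from $\mathcal E_n(G_n(\cdot,0)-f)=G_n(0,0)-2f(0)+\mathcal E_n(f)$. ∎

The lemma holds with any other point in place of $0$. For $\rho=1$ and $a=0$, part (i) shows that $V$ is the variable $V_\tau$ of (4).

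### A.2 Consequences of scale invariance

We use three facts repeatedly.

*Adding a point.* Adding $y$ to $\Pi$ subtracts $G(\cdot,y)G(y,\cdot)/X(y)$ from $G$. In particular, $V$ becomes
$$V^y=V-G(0,y)^2/X(y)=V-\gamma_yX.$$

*Symmetry.* By stationarity, the roles of $0$ and $y$ can be exchanged inside $\int\mathbb E[\,\cdot\,]\,dy$.

*Scaling.* For $j>0$, a dilation gives the equality in law
$$V_{j\rho,\;j^{1+\theta}a,\;j^{-\theta}\tau}\overset{d}{=}j^{-\theta}V_{\rho,a,\tau}.\tag{6}$$
The variable $V$ decreases with $a$ and increases with $\tau$. Hence, for fixed $a,\tau$ and for $j\ge1$,
$$V_{j\rho}\ \text{ stochastically dominates }\ j^{-\theta}V_\rho .\tag{7}$$

**Lemma 2.** *Let $\rho>0$, let $Y$ be $V$ or $X$, and put $\mathsf v=\operatorname{Var}Y/(\mathbb EY)^2$. All positive moments of $Y$ are finite. If $\theta\le1/4$, then, with absolute constants,*
$$\mathbb EY^3\le C(\mathbb EY)^3,\qquad\log\mathbb EY-\mathbb E\log Y\le(1+8\theta)\mathsf v,\qquad\mathbb E(1-\mathbb EY/Y)^2\le C\mathsf v .$$

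**Proof.** For an integer $j$, superpose $j$ independent copies of $\Pi$ and use (7). Since adding points decreases $Y$, we get
$$\mathbb P(Y>j^\theta m)\le\mathbb P(Y>m)^j\qquad(m>0).$$
This is a form of the wear-out inequality of reliability theory [6]. It implies that all positive moments are finite. Taking $m=2\mathbb EY$ gives the first bound.

Now normalize $\mathbb EY=1$. Cantelli's inequality gives $\mathbb P(Y>1/2)\ge1/(1+4\mathsf v)$. For $0<\eta\le1$, take $m=\eta/2$ and $j=\lfloor\eta^{-1/\theta}\rfloor$. Then
$$\mathbb P(Y\le\eta/2)\le-j^{-1}\log\mathbb P(Y>1/2)\le8\,\mathsf v\,\eta^{1/\theta}.$$
The third bound follows by integration. The second follows from
$$x-1-\log x\le(x-1)^2+\log^+\big(1/(2x)\big).\qquad∎$$

**Lemma 3.** *If $\phi$ is nondecreasing and $C^1$ on $(0,\infty)$, then*
$$\rho\int\mathbb E[\phi(V)-\phi(V^y)]\,dy\le\theta\,\mathbb E[V\phi'(V)] .$$
*In particular, $\rho\,\mathbb E[S/X]\le\theta\,\mathbb EV$.*

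**Proof.** By monotone convergence, we may assume that $\phi'$ has compact support. Add to $\Pi$ an independent process of intensity $(j-1)\rho$. Keep only the event that it has exactly one point in a given ball $B$. By (7),
$$\mathbb E[\phi(V)-\phi(j^{-\theta}V)]\ge(j-1)\rho\,e^{-(j-1)\rho|B|}\int_B\mathbb E[\phi(V)-\phi(V^y)]\,dy .$$
Divide by $j-1$, let $j\downarrow1$, and then let $B$ increase to $\mathbb R^d$. For the last claim, take $\phi(v)=v$ and use symmetry. ∎

### A.3 The free energy

For $\tau>0$, put $u=\mathbb EV$, $L=\mathbb E\log(1+V/\tau)$, and
$$F(\rho,a,\tau)=\frac{q_0}{\alpha}a^\alpha+\int_0^\rho L(r,a,\tau)\,dr .$$

**Lemma 4.** *For $a,\tau>0$, the functions $u$ and $F$ are $C^1$, with $\partial_\rho F=L$ and $\partial_aF=u$. Moreover,*
$$\rho\,\mathbb E[S/X]+(1+\theta)a\,\mathbb ES+\theta\tau\,\partial_\tau u=\theta u .\tag{8}$$
*For $a\ge0$ and $\tau>0$, we have $\partial_\tau u=\rho\,\mathbb E[S/X^2]$. Finally, $F(1,0,\tau)=\mathbb E\Psi(V_\tau/\tau)$.*

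**Proof.** The envelope theorem gives $\partial_\tau V=\tau^{-2}\sum_{y\in\Pi}G(0,y)^2\le V/\tau$. After adding $y$, the ratio $G(0,y)/\tau$ becomes $G(0,y)/X(y)$. Mecke's formula and symmetry now give the formula for $\partial_\tau u$, and also
$$\mathbb E\frac{\partial_\tau V}{X}=\rho\int\mathbb E\frac{\gamma_y}{(1-\gamma_y)X(y)}\,dy=\rho\int\mathbb E\Big[\frac1{\tau+V^y}-\frac1X\Big]dy .\tag{9}$$

Let $a>0$. Then $V\le q_0a^{\alpha-1}$, with equality when $\rho=0$. Also $S\le V/a$ and $\partial_aV=-S$.

By Lemma 1, $G(\cdot,0)$ is continuous in $L^2$ with respect to $a$ and $\tau$. It also converges in $L^2$ along configurations that agree with $\Pi$ on larger and larger balls. For Lipschitz $\phi$ we have $|\phi(V^y)-\phi(V)|\le CG(0,y)^2/\tau$. The differentiation formula in (C1), applied to $\Pi\cap B(0,R)$, therefore passes to the limit $R\to\infty$:
$$\partial_\rho\mathbb E\phi(V)=\int\mathbb E[\phi(V^y)-\phi(V)]\,dy .$$
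All these derivatives are continuous, for the same reason.

By symmetry, $\partial_\rho u=-\mathbb E[S/X]=\partial_aL$, and so $\partial_aF=u$. Differentiating (6) at $j=1$ gives (8).

By (9),
$$-\tau\partial_\tau L=1-\tau\,\partial_\rho\big(\rho\,\mathbb E[1/X]\big)=\partial_\rho\big(\rho\,\mathbb E[V/X]\big),$$
so $-\tau\partial_\tau F=\rho\,\mathbb E[V/X]$. By (6), $F(j\rho,j^{1+\theta}a,j^{-\theta}\tau)=jF(\rho,a,\tau)$. Differentiating at $j=1$,
$$F=\rho L+(1+\theta)au+\theta\rho\,\mathbb E[V/X].$$
Take $\rho=1$ and let $a\downarrow0$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Rescale space around $z$ by a factor $h\to0$. Then $h^{-2\nu}v_n(z)=G_n(0,0)$, for the form $\mathcal E_n$ with
$$A_n(\omega)=\frac{h^{2s}}{\hat q(\omega/h)},\qquad\mathfrak m_n=\frac{h^{2\nu}}{n\lambda}\sum_i\delta_{(x_i-z)/h}.$$
By Assumption 1, $A_n\to A$ pointwise and $A_n$ is comparable to $h^{2s}+A$.

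Suppose that $t<\infty$, and take $h=(np(z))^{-1/d}$. Since $z$ is a Lebesgue point, the rescaled sample converges to $\Pi$ in total variation on each ball. Couple the two so that they agree on each ball with probability tending to one. Also $n\lambda h^{-2\nu}\to\tau(z)$. Lemma 1, applied along subsequences, gives the convergence in (i).

Since $V^y<V$ for $y$ near $0$, the lower bound in (C1) shows that $\operatorname{Var}V>0$ whenever $\rho>0$. The ratio in (ii) converges in law to $q_0\tau(z)^{1-\alpha}/V_{\tau(z)}$, which is not the constant $1$.

Suppose now that $t=\infty$, that is, $n\lambda^\alpha\to\infty$. Take $h=(\lambda/p(z))^{1/(2s)}$. The mean of $\mathfrak m_n$ has density $p(z+h\,\cdot)/p(z)$, and its atoms have mass $1/(np(z)h^d)\to0$. So $\mathfrak m_n$ converges vaguely, in probability, to Lebesgue measure. Lemma 1 with $\rho=0$ and $a=1$ gives $h^{-2\nu}v_n(z)\to q_0$, which is the claim. ∎

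### B.2 Proof of Theorem 2

We use the rescaling of B.1 with $h=n^{-1/d}$. The domain becomes $\Omega_n=n^{1/d}\Omega$, on which the sample has an intensity $p_n$ bounded above and below. The parameter $\tau_n=n^{1+\theta}\lambda_n$ is bounded. Write $V_n(x)=G_n(x,x)$ and $X_n=\tau_n+V_n$. Removing one sample point affects none of the estimates below.

**Upper bounds.** Fix a small $\epsilon>0$. Let $H(x)$ be the least $r\in\{1,2,4,\dots\}$, with $r\le r_0n^{1/d}$, such that every point of $\Omega_n\cap B(x,r)$ is within $\epsilon r$ of the sample. If there is no such $r$, let $H(x)$ be the first power of two above $r_0n^{1/d}$. A covering argument gives $\mathbb P(H(x)>r)\le Ce^{-cr^d}$, so all moments of $H(x)$ are uniformly bounded.

Suppose that $r=H(x)\le r_0n^{1/d}$. The sample is then $\epsilon r$-dense in a ball of radius $cr$ inside $B(x,r)$. For small $\epsilon$, its points in $B(x,2r)$ control the supremum on $B(x,2r)$ of every polynomial of degree less than $s$. By (C3),
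$$f(x)^2\le Cr^{2\nu}|f|^2_{H^s(B(x,2r))}+C\sum_{x_i\in B(x,2r)}f(x_i)^2 .$$
Integrating in $x$ gives $\int_{\{H=r\}}f^2\le Cr^{2s}\mathcal E_n(f)$.

For the exceptional value of $H$, the same integral bound follows from $A_n\ge cn^{-2s/d}$, and we have $V_n\le Cn^\theta$. Summing over $r$, with $m=2s+1$, we obtain
$$V_n(x)\le CH(x)^{2\nu},\qquad\int_{\Omega_n}f^2H^{-m}\le C\mathcal E_n(f).\tag{10}$$

**Negative moments.** Under the hypothesis of (iii), there is $\varkappa>1$ such that
$$\sup_{n,y}\mathbb E\,X_n(y)^{-\varkappa}<\infty .\tag{11}$$
This is clear if $t>0$.

If $d>2\nu$, let $r$ be the distance from $y$ to the sample. A bump supported in $B(y,\min(r,1))$ gives $1/V_n(y)\le C\min(r,1)^{-2\nu}$. Any $\varkappa<d/(2\nu)$ then works.

If $d\ge3$, multiply a bump supported in $B(y,1)$ by
$$\prod_{|x_i-y|<1}\frac{(x-x_i)^\top(y-x_i)}{|y-x_i|^2}.$$
This gives $1/V_n(y)\le C\prod_{|x_i-y|<1}C|y-x_i|^{-2}$. By independence, the moment of order $\varkappa$ of this product is at most $C\exp\big(C\int_{|x|<1}|x|^{-2\varkappa}dx\big)$. This is finite for $\varkappa<d/2$.

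**From local to global limits.** Around two distinct Lebesgue points, the sample converges jointly to two independent Poisson processes. An average of exchangeable, uniformly integrable variables converges in $L^1$ to the limiting mean if pairs of them converge in law to i.i.d. pairs. To see this, truncate and compute the variance. The same holds for an integral over a point drawn from $p$. With Theorem 1 and (10), this proves (i) and the first part of (ii).

For the determinant, let $v^{(j)}$ be the posterior variance given the first $j$ points, with noise variance $n\lambda$. Then
$$\log\det\Big(I+\frac K{n\lambda}\Big)=\sum_{j<n}\log\Big(1+\frac{v^{(j)}(x_{j+1})}{n\lambda}\Big).$$
When $j/n\to r>0$, the mean of the summand tends to $\int p(z)L(r,0,\tau(z))\,dz$. By (10), this mean is at most $\log(1+C(n/(j+1))^\theta)$. Dominated convergence and Lemma 4 complete the proof of (ii).

**Proof of (iii).** The formula for adding a point gives $\int\|w\|^2p=n^{-1}\sum_iZ_n(x_i)$, where
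$$Z_n(y)=X_n(y)^{-2}\int G_n(x,y)^2p_n(x)\,dx$$
is computed from the other $n-1$ points. Consider the symmetric measure
$$M_n(dx\,dy)=n^{-1}G_n(x,y)^2H(x)^{-m}H(y)^{-m}\,dx\,dy$$
on $\Omega_n^2$. By (10) with $f=G_n(\cdot,y)$, both of its marginals have density at most $CV_n/n$.

By Young's inequality, for a large enough exponent $m'$,
$$H(x)^{m+1}H(y)^mX_n(y)^{-2}\le H(x)^{m'}+H(y)^{m'}+X_n(y)^{-1-\varkappa}.$$
By (10) and (11), the $M_n$-integral of the right side has bounded expectation. Consequently, the region $\{x:H(x)>T\}$ contributes at most $C/T$ to $\mathbb EZ_n(x_i)$.

The remaining part of $Z_n(y)$ is at most $CT^m/X_n(y)$, which is bounded in $L^\varkappa$. So $Z_n(x_i)$ is uniformly integrable.

Finally, if $f$ is supported in $B(y,R)$, then (10) gives
$$\int_{|x-y|>R,\ H(x)\le T}G_n(x,y)^2p_n(x)\,dx\le CT^m\,\mathcal E_n(G_n(\cdot,y)-f).$$
By Lemma 1, a suitable choice of $f$ makes this small in probability for large $R$ and $n$. On $B(y,R)$, the same lemma gives uniform convergence under the coupling of B.1.

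Hence $Z_n(x_i)$ converges in law to $S/X^2$, taken at parameter $\tau(z)$ with $z$ drawn from $p$. Pairs converge to independent copies, and (iii) follows. ∎

### B.3 Proof of Theorem 3

In this section, $C$ denotes absolute constants.

**Step 1: variance for $a,\tau>0$.** Let $f=G(\cdot,0)$, so that $[f]^2\le V$ and $\|f\|_2^2=S$. For $b>0$,
$$\int(b+A)^{-2}d\bar\omega=(1-\alpha)q_0b^{\alpha-2}.$$
By (C2) and Hölder's inequality,
$$\int f^4\le\beta^d\Big(\int|\hat f|^{4/3}d\bar\omega\Big)^3\le\beta^d(V+bS)^2(1-\alpha)q_0b^{\alpha-2}.$$
Take $b=V/S$. Since $b\ge a$, this gives
$$\int f^4\le4(1-\alpha)\beta^dq_0a^{\alpha-1}\,VS .$$

The Poincaré inequality in (C1) and symmetry give
$$\operatorname{Var}V\le\rho\int\mathbb E\frac{G(0,y)^4}{X(y)^2}\,dy=\rho\,\mathbb E\frac{\int f^4}{X^2}.$$
Using $V\le X$ and Lemma 3, we conclude that
$$\operatorname{Var}V\le4\theta(1-\alpha)\,\beta^d\,q_0a^{\alpha-1}\,u .\tag{12}$$

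**Step 2: interpolation.** Fix $\tau>0$, and omit it from the arguments of $F$. Put
$$J(b)=\tau b-1-\log(\tau b),\qquad R_q(b)=\frac q\alpha b^\alpha+J(b).$$
Let $\bar V[q]$ solve (3) with $q$ in place of $q_0$. The function $bR_q'(b)$ is increasing and vanishes at $b=1/(\tau+\bar V[q])$. Therefore $\min R_q=\Psi(\bar V[q]/\tau)$. We also have
$$\log(1+u/\tau)-bu\le J(b),\qquad\text{with equality if }b=1/(\tau+u).\tag{13}$$

*Upper bound.* Follow the segment $a=(1-\rho)b$ for $0\le\rho\le1$. By Lemma 4, $dF/d\rho=L-bu$ along it. For $\rho>0$ the variable $V$ is not constant, so Jensen's inequality gives $L<\log(1+u/\tau)$. By (13), $F(1,0)<R_{q_0}(b)$. Choosing the minimizing $b$ proves (i).

*Lower bound.* From now on $\theta\le1/4$. Then $4\theta(1-\alpha)(1+8\theta)\beta^d\le\kappa<1/2$. Lemma 2 with $Y=X$, combined with (12), gives
$$L\ge\log(1+u/\tau)-\frac{\kappa\,q_0a^{\alpha-1}}{\tau+u}.$$

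Fix $\epsilon>0$. Starting from $a(1)=\epsilon$, solve backwards on $[0,1]$ the equation
$$a'(\rho)=-b(\rho),\qquad b(\rho)=\frac1{\tau+u(\rho,a(\rho))}.$$
A solution exists because the right side is continuous and bounded. Along this path, the equality case of (13) gives
$$\frac{dF}{d\rho}\ge J(b(\rho))+\kappa q_0a^{\alpha-1}a' .$$
The function $J$ is convex, and $\int_0^1b=a(0)-\epsilon$. Integrating,
$$F(1,\epsilon)\ge(1-\kappa)\frac{q_0}\alpha a(0)^\alpha+J(a(0)-\epsilon)\ge\min R_{(1-\kappa)q_0}.$$

Let $\epsilon\to0$, and write $\bar V'=\bar V[(1-\kappa)q_0]$. We have shown that
$$\Psi(\bar V'/\tau)\le\mathbb E\Psi(V_\tau/\tau)\le\Psi(\bar V_\tau/\tau).\tag{14}$$
Logarithmic differentiation of (3) shows that $\bar V'\ge(1-\kappa)^{1+\theta}\bar V_\tau$. Adding $\log\tau$ to (14) and letting $\tau\to0$ proves (5).

The function $\Psi$ is increasing and concave. Since $\theta\le1$, the function $x\mapsto\Psi(e^x)$ is convex. Jensen's inequality applied to (14) therefore gives
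$$\mathbb EV_\tau\ge\bar V',\qquad\mathbb E\log V_\tau\le\log\bar V_\tau .\tag{15}$$

**Step 3: variance for $a=0$.** Take $\rho=1$, $a=0$ and $\tau>0$. Let $\tilde V$ be the value of $V$ for the same $\Pi$, but with $a$ equal to $b:=\beta^d/(\tau+u)$.

The first inequality of (15) is equivalent to $(1-\kappa)q_0(\tau+u)^{1-\alpha}\le u$. So (12) gives
$$\operatorname{Var}\tilde V\le8\theta^2\beta^{\alpha d}u^2 .$$

Using $G(\cdot,0)$ as a test function shows that $0\le V-\tilde V\le bS$. Hence $\mathbb E(V-\tilde V)^2\le b\,\mathbb E[VS]$. To bound the last expectation, note that
$$V(0)X(0)X(y)\le V(0)X(0)^2+V(y)X(y)^2 .$$
For $\phi(v)=v^2(\tau+v)$, we have $\phi(V)-\phi(V^y)\ge\gamma_yVX^2$ and $v\phi'(v)\le3\phi(v)$. Symmetry and Lemmas 3 and 2 then give
$$\mathbb E[VS]\le2\int\mathbb E[\gamma_yVX^2]\,dy\le6\theta\,\mathbb E[V^2X]\le C\theta u^2(\tau+u).$$
It follows that
$$\operatorname{Var}V_\tau\le C\theta\beta^{\alpha d}u^2 .\tag{16}$$

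By (15), (16) and Lemma 2 with $Y=V$,
$$(1-\kappa)^{1+\theta}\le u/\bar V_\tau\le\exp(C\theta\beta^{\alpha d}).$$
This proves the first estimate of (ii) for $\tau>0$. It extends to $\tau=0$, since $V_\tau\downarrow V_0$ by Lemma 1.

**Step 4: the constant $N_\tau$.** Take $\rho=1$ and $a,\tau>0$. Put $N=\partial_\tau u=\mathbb E[S/X^2]$ and $\bar X=\tau+u$. Then
$$\mathbb E[S/X]-\bar XN=\int\mathbb E\big[\gamma_y\,X(y)\,(1-\bar X/X)\big]\,dy .\tag{17}$$
We bound the right side by the Cauchy–Schwarz inequality.

First, symmetry and Lemma 3 with $\phi(v)=(\tau+v)^2$ give
$$\int\mathbb E[\gamma_yX(y)^2]\,dy\le2\theta\,\mathbb E[VX]\le C\theta u\bar X .$$
Next, take $\phi'(v)=(\tau+v-\bar X)^2/(\tau+v)^3$. The mean of $(x-\bar X)^2$ over any interval with endpoint $X$ is at least $(X-\bar X)^2/4$. Hence $\phi(V)-\phi(V^y)\ge\gamma_y(1-\bar X/X)^2/4$. By Lemmas 3 and 2,
$$\int\mathbb E[\gamma_y(1-\bar X/X)^2]\,dy\le4\theta\,\mathbb E(1-\bar X/X)^2\le C\theta\operatorname{Var}V/\bar X^2 .$$

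So (17) is at most $C\theta\sqrt{\operatorname{Var}V}$ in absolute value. Inserting this in (8),
$$\big|\,((1+\theta)\tau+u)N-\theta u\,\big|\le C\theta\sqrt{\operatorname{Var}V}+(1+\theta)\,a\,\mathbb ES .$$

Now let $a\downarrow0$. Since $u$ is convex in $a$, we have $a\,\mathbb ES\le u|_{a=0}-u\to0$. Since $u$ is convex in $1/\tau$ and its limit is differentiable in $\tau$, the derivative $N$ converges to $N_\tau$. With Step 3, this proves the second estimate of (ii) for $\tau>0$.

Theorem 2(iii), for the uniform density on the unit cube, holds along every sequence with $n^{1+\theta}\lambda_n\to0$. A diagonal argument therefore gives $N_\tau\to N_0$ as $\tau\to0$. This completes the proof of (ii).

**Step 5: sharpness.** The upper bound in (iii) follows from (ii). For the lower bound, take $\rho=1$ and $a=\tau=0$, and put $g(y)=\mathbb EG(0,y)$.

The Cauchy–Schwarz inequality gives $\mathbb E[V-V^y]\ge g(y)^2/u$. So $g\in L^2$ by Lemma 3, and the lower bound in (C1) gives
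$$\operatorname{Var}V_0\ge u^{-2}\int g^4 .$$

The function $g$ is continuous, radial and positive definite, with $\int\hat g\,d\bar\omega=u$. Let $\psi\in C_c^\infty$ annihilate the polynomials of degree at most $\nu$. Then
$$\Big(\int\psi f\Big)^2\le\mathcal E(f)\int|\hat\psi|^2A^{-1}d\bar\omega$$
for all $f$ of finite energy. It follows that $\int|\hat\psi|^2\hat g\,d\bar\omega\le\int|\hat\psi|^2A^{-1}d\bar\omega$. By density, $\hat g\le1/A$.

Let $\mu(\omega)$ be the $d\bar\omega$-volume of the ball of radius $|\omega|$, and let $B=\{\mu\le1\}$. For a Matérn kernel, $A=c_d\,\mu^{1+\theta}$ for some $c_d>0$. Hence
$$q_0=c_d^{-\alpha}\frac{\pi\alpha}{\sin\pi\alpha}\ge\frac{c_d^{-\alpha}}\theta,\qquad\int_{B^c}\frac{d\bar\omega}A=\frac1{c_d\theta}\le\theta^\theta\,\bar V_0 .$$
Since $1-\theta^\theta\sim\theta\log(1/\theta)$, for large $d$ we have
$$\int_B\hat g\,d\bar\omega\ge\big((1-\kappa)^{1+\theta}-\theta^\theta\big)\bar V_0\ge\theta\bar V_0 .$$

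If $\omega,\omega'\in B$ make an angle whose cosine is at most $-1/3$, then $\omega+\omega'$ lies in $B'=\sqrt{4/3}\,B$. Two independent uniform directions make such an angle with probability $(8/9)^{d/2+o(d)}$.

Take convolutions with respect to $d\bar\omega$. By Plancherel's formula and the Cauchy–Schwarz inequality,
$$\int g^4\ge\Big(\frac34\Big)^{d/2}\Big(\int_{B'}\hat g*\hat g\;d\bar\omega\Big)^2\ge\Big(\frac34\Big)^{d/2}\Big(\frac89\Big)^{d+o(d)}\bar V_0^4=\Big(\frac{16}{27}\Big)^{d/2+o(d)}\bar V_0^4 .$$
Since $u\sim\bar V_0$, this proves (iii). ∎

### B.4 Proof of Proposition 1

Condition on $\Pi$ outside the unit ball, and suppose that $\Pi$ has exactly one point $y$ inside it. The outside points control the $H^s$ norm on the ball. By the Sobolev embedding, $V\le C|y|^{2\min(\nu,1)}$, where $C$ depends on the outside points but not on $y$. When $\nu=1$, this holds with any smaller exponent.

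Let $\zeta$ be a smooth bump supported in the unit ball, with $\zeta(0)=1$. The function $f(x)=\zeta(x)(y-x)^\top y/|y|$ vanishes on $\Pi$. If $S<\infty$, the reproducing property and Plancherel's formula give
$$|y|=f(0)\le\|A\hat f\|_{L^2(d\bar\omega)}\sqrt S\le C\sqrt S .$$
Hence $S/V^2\ge c|y|^{2-4\min(\nu,1)}$, with an arbitrarily small loss in the exponent when $\nu=1$. In the stated cases this is not integrable in $y$ near $0$, so $N_0=\infty$.

For the last claim, restrict the integral defining $Z_n(y)$ in B.2 to $B(y,R)$, and truncate the result at level $R$. The average of these truncated variables converges in $L^1$, by Lemma 1 and the argument of B.2. Its limit tends to $N_0=\infty$ as $R\to\infty$. ∎

## C Additional lemmas

We use the following known results.

**(C1) Poisson functionals** [13, Chapters 4, 18 and 19]. Let $\Pi$ have intensity $\rho$, and put $D_y\Phi=\Phi(\Pi\cup\{y\})-\Phi(\Pi)$. If $\Phi$ is square integrable, then
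$$\rho\int(\mathbb ED_y\Phi)^2dy\le\operatorname{Var}\Phi\le\rho\int\mathbb E(D_y\Phi)^2dy .$$
If $\Phi$ is bounded and depends only on the points in a bounded set, then $\partial_\rho\mathbb E\Phi=\int\mathbb ED_y\Phi\,dy$. For $\Phi\ge0$, Mecke's formula states that
$$\mathbb E\sum_{y\in\Pi}\Phi(y,\Pi)=\rho\int\mathbb E\,\Phi(y,\Pi\cup\{y\})\,dy.$$

**(C2) Sharp Hausdorff–Young inequality** [5]. If $\hat f\in L^{4/3}(\mathbb R^d)$, then
$$\int|f|^4dx\le\Big(\frac{16}{27}\Big)^{d/2}\Big(\int|\hat f|^{4/3}d\bar\omega\Big)^3 .$$

**(C3) Polynomial approximation** ([11] and the Sobolev embedding). Let $B$ be a ball of radius $r$, and let $f\in H^s(B)$ with $s>d/2$. There is a polynomial $P$ of degree less than $s$ such that
$$\sup_B|f-P|\le C(d,s)\,r^{\nu}|f|_{H^s(B)},$$
where $|\cdot|_{H^s(B)}$ is the Sobolev–Slobodeckij seminorm.
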